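# The Number of Decisions Sets the Exponent in Offline RL with Options and a Finite Policy Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Options are credited with two benefits in offline reinforcement learning (RL): the agent makes few decisions, and it makes them at few states. The bound of Hu and Leung for option-level data depends on the product of these two quantities. In this paper, we determine how far that bound can be improved when the learner knows the behavior policy and a class of $2^d$ hierarchical policies that contains an optimal one. Suppose that this policy has concentrability at most $C$, where $C\ge2$, makes at most $Z$ decisions in an episode of length $H\ge2Z\ge4$, and can reach at most $\overline Z$ decision points, where $\overline Z\ge Z^3d$. We derive the minimax suboptimality up to universal constants. For fixed $Z$ and small $\epsilon$, the number of episodes needed for suboptimality $\epsilon H$ is of order

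$$\frac{Cd}{\epsilon^2}+\min\left\{\frac{C\,d^{1/Z}\,\overline Z^{\,1-1/Z}}{\epsilon},\ \frac{C^ZH^{Z-1}d}{\epsilon^Z}\right\}.$$

Temporal abstraction therefore acts on the exponent. The result extends to tail bounds on the number of decisions, and shows that bounding its mean is much weaker than bounding its maximum. When $\overline Z$ is unrestricted, the rate is the same even if the optimal option-value function is known to be one of $2^d$ candidates.

## KEYWORDS

learning with options; offline reinforcement learning; minimax lower bounds; temporal abstraction

## 1 INTRODUCTION

In the *options* framework [13], an agent selects a closed-loop policy, follows it until it terminates, and only then decides again. Hu and Leung [5, 6] study this framework offline. Given $K$ episodes logged at the level of options, their PEVIO algorithm has suboptimality

$$\tilde O\Big(\sqrt{C_1^{\text{option}}H^3Z^{\mu^*}_{\mathcal O}\,\overline Z^{\mu^*}_{\mathcal O}/K}\Big).$$

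Here $C_1^{\text{option}}$ is a concentrability coefficient, $Z^{\mu^*}_{\mathcal O}$ is the expected number of decisions of the optimal policy, and $\overline Z^{\mu^*}_{\mathcal O}$ is the number of points at which it may decide. In a rich environment, however, an option can terminate in very many states, even if decisions are rare and the rule for making them is simple. It is then natural to ask whether $\overline Z^{\mu^*}_{\mathcal O}$ can be replaced by the logarithm of the number of candidate rules, and how the answer depends on temporal abstraction.

Previous works address two extremes. With more episodes than states, Li, Shi, Chen, Chi, and Wei [8] settle tabular offline RL up to logarithms, and marginalized importance sampling evaluates a policy with error polynomial in the horizon [14, 15]. However, these guarantees do not apply when most states are never observed. With arbitrarily many states, Guo, Thomas, and Brunskill [4] show that options can reduce the variance of ordinary importance sampling. On the negative side, Foster, Krishnamurthy, Simchi-Levi, and Xu [2] show that realizability and concentrability do not remove the dependence on the state space. Jia, Rakhlin, Sekhari, and Wei [7] prove a $2^{\Omega(H)}$ lower bound for evaluation from trajectories, and Liu, Snyder, and Wei [9] prove lower bounds for learning under partial coverage. To our knowledge, no earlier result gives matching bounds between the two extremes in terms of the number of decisions.

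In this paper, we provide such bounds for a known behavior policy and a finite policy class. Our lower bound shows that the dependence on the number of decision points persists even with two candidate policies. It reduces learning to the existence of a path in a random graph of logged transitions, in the spirit of information percolation [1], and hides the types of states as in [2, 7]. For the matching upper bound, we propose **PE**ssimistic **S**titching with **O**ptions (PESO). It combines the estimators of [14, 15] with the logarithmic smoothing that Sakhi, Aouali, Alquier, and Chopin [12] use for contextual bandits. The analysis plants one optimal episode in the dataset, like the spine of a size-biased branching process [10], and remains valid with far fewer episodes than states.

## 2 PRELIMINARIES

We use the model of [5]. An episodic MDP with options $\mathcal M=(\mathcal S,\mathcal A,\mathcal O,H,\mathcal P,r)$ has finite sets of states, actions and options, rewards in $[0,1]$, and a fixed initial state $s_1$. Each option consists of a Markov policy and a Markov termination rule. A hierarchical policy $\mu$ selects an option at timestep 1 and after each termination. Its value is $V_1^\mu(s_1)$, and $\text{SubOpt}(\mu)=V_1^*(s_1)-V_1^\mu(s_1)$.

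A *decision point* is a pair $x=(h,s)$, and $x_1=(1,s_1)$. Let $\theta^\mu(x,o)$ be the probability that $\mu$ selects option $o$ at $x$ during an episode, and let $\theta^\mu(x)=\sum_o\theta^\mu(x,o)$. Let $J$ be the number of decisions in an episode. The two quantities of [5] are $Z^\mu_{\mathcal O}=\mathbb E_\mu J$ and $\overline Z^\mu_{\mathcal O}=|\{(x,o):\theta^\mu(x,o)>0\}|$.

The dataset, called $\mathcal D_1$ in [5], consists of $K$ independent episodes of a hierarchical behavior policy $\rho$. Each decision produces a *record* $(x,o,u,x')$. Here $Hu$ is the reward collected by the option, and $x'$ is the next decision point, or $\bot$ if there is none. Given $(x,o)$, the pair $(u,x')$ is independent of the past.

The learner knows $\mathcal S,\mathcal A,\mathcal O,H,\rho$ and a class $\Pi$ of at most $2^d$ deterministic hierarchical policies. It may output any hierarchical policy $\widehat\mu$. Fix a *tail profile* $1=t_1=t_2\ge t_3\ge\cdots$ with $t_n=0$ for $n>Z$. An instance $(\mathcal M,\rho,\Pi)$ is *admissible* if some $\mu^*\in\Pi$ with $\text{SubOpt}(\mu^*)=0$ satisfies

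$$\theta^{\mu^*}(x,o)\le C\theta^\rho(x,o)\ \ \forall x,o,\qquad \overline Z^{\mu^*}_{\mathcal O}\le\overline Z,\qquad \mathbb P_{\mu^*}(J\ge n)\le t_n\ \ \forall n.$$

The first condition says that $C_1^{\text{option}}\le C$. The minimax suboptimality $\mathfrak R$ is the infimum over learners of the supremum of $\mathbb E\,\text{SubOpt}(\widehat\mu)$ over admissible instances. We write $\theta^*=\theta^{\mu^*}$ and

$$\alpha:=\frac{Cd}{K},\qquad N:=\frac{\min\{\overline Z,KH\}}{d}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\asymp_Z$ hides constants that depend only on $Z$.

## 3 MAIN RESULTS

### 3.1 Offline Learning with Options Using a Policy Class

**Theorem 1.** *Let $C\ge2$, let $d\ge1$ and $2\le Z\le H/2$ be integers, and let $Z^3d\le\overline Z\le\infty$. For every tail profile and every $K\ge1$,*

$$\mathfrak R\asymp H\min\{1,\varepsilon_K\},\qquad \varepsilon_K:=\sqrt\alpha+\max_{2\le n\le Z}\min\Big\{t_n,\ \frac{\alpha N^{1-1/n}}{n}\Big\}.\tag{1}$$

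The term $\sqrt\alpha$ is the usual cost of choosing among $2^d$ policies. The $n$th term of the maximum is the cost of episodes that contain $n$ decisions.

**Corollary 2.** *Let the parameters be as in Theorem 1, and let $t_n=1$ for all $n\le Z$.*

*(a) We have*

$$\frac{\mathfrak R}{H}\asymp_Z\min\left\{1,\ \sqrt{\frac{Cd}K}+\min\Big\{\frac{Cd^{1/Z}\overline Z^{\,1-1/Z}}{K},\ CH^{1-1/Z}\Big(\frac dK\Big)^{1/Z}\Big\}\right\}.$$

*(b) If we also require $Z^{\mu^*}_{\mathcal O}\le Z_0$, where $Z_0\ge2$, then (1) holds with $\min\{1,Z_0/n\}$ in place of $t_n$. In particular, if $Z\ge\ln(\overline Z/d)$ and $K\ge C\overline Z$, then for every $Z_0\ge2$,*

$$\frac{\mathfrak R}{H}\asymp\sqrt{\frac{Cd}{K}}+\frac{C\overline Z}{K\ln(\overline Z/d)}.$$

Solving (a) for $K$ gives the sample complexity in the abstract. The bound for PEVIO is below $H$ only when $K$ is at least linear in $\overline Z$. With two candidate policies, two decisions and constant accuracy, order $C\min\{\overline Z^{1/2},CH\}$ episodes are necessary and sufficient. With three decisions, the order is $C\min\{\overline Z^{2/3},C^2H^2\}$. The horizon remains because the behavior policy can use short options and spread its coverage over $H$ timesteps.

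Part (b) shows that the mean number of decisions does not capture this benefit. At $K=\lceil C\overline Z\rceil$, a guarantee of at most two decisions gives suboptimality of order $H\sqrt{d/\overline Z}$. Under the conditions of (b), a guarantee of two decisions on average gives only order $H/\ln(\overline Z/d)$.

The lower bounds also apply to learners that, like PEVIO, use neither $\Pi$ nor $\rho$. PESO uses both, is tuned with the parameters of the class, and runs in time linear in $|\Pi|$.

### 3.2 Offline Learning with Options Using a Value-Function Class

Let $Q^*(x,o)$ be the optimal option-value function. Call an instance *value-realizable* if the learner is given a class $\mathcal Q\ni Q^*$ of at most $2^d$ functions, $\Pi$ consists of their greedy policies under a fixed tie-breaking order, and $\mu^*$ is the greedy policy of $Q^*$.

**Theorem 3.** *Let the parameters be as in Theorem 1, with $\overline Z=\infty$. Then (1) also holds over the admissible value-realizable instances. In particular, if $t_n=1$ for all $n\le Z$, their minimax suboptimality is*

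$$\asymp_Z\ H\min\big\{1,\ CH^{1-1/Z}(d/K)^{1/Z}\big\}.$$

## 4 PROOF OF THE LOWER BOUNDS

All our instances have three options $o_+,o_-,o_0$, and ties are broken in this order. Each option repeats one action and terminates exactly at designated states, called *junctions*. A move to a later junction passes through a waiting state that stores the destination. Unspecified transitions lead to a *bad* sink. There is also a *good* sink, which pays 1 at each timestep $h>H/2+1$. All other rewards are zero.

Every episode reaches a sink by timestep $\lfloor H/2\rfloor+2$. Its return is therefore either 0 or $H_0:=\lceil H/2\rceil-1\ge H/4$. A hidden vector $\sigma$ is uniform on $\{\pm1\}^d$, and each episode draws a uniform *context* $j\in[d]$ at its first step.

### 4.1 The First Term

This is a standard contextual bandit argument (cf. [11]). Let $\delta=\min\{1,\sqrt\alpha\}/4$. At $s_1$, the behavior policy selects $o_+$, and every option leads to junction $j$. There $o_b$ leads to the good sink with probability $(1+b\sigma_j\delta)/2$, and $o_0$ leads to the bad sink. The behavior policy selects each of $o_\pm$ with probability $1/C$. With $\Pi$ the set of the $2^d$ possible greedy policies, the instance is admissible and value-realizable, and $J=2$.

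Flipping $\sigma_j$ changes the law of the data by Kullback–Leibler divergence at most $K\cdot\frac2{Cd}\cdot4\delta^2\le\frac12$. By Pinsker's inequality, the learner fails to select $o_{\sigma_j}$ with probability at least $1/4$. Hence

$$\mathfrak R\ge\delta H_0/4\gtrsim H\min\{1,\sqrt\alpha\}.\tag{2}$$

### 4.2 The Second Term

Fix $2\le n\le Z$ with $t_n>0$, and let $m=n-1$. We show that

$$\mathfrak R\gtrsim H\min\{t_n,\alpha N^{1-1/n}/n\}.\tag{3}$$

If $K<d$ or $N<4n$, this follows from (2). Otherwise let $c_0=2^{-12}$ and define

$$M_0=\Big\lfloor\frac N{2n}\Big\rfloor,\quad B=\min\Big\{M_0,\Big\lceil\frac Kd\Big\rceil\Big\},\quad L=\Big\lfloor\frac{M_0}B\Big\rfloor,\quad M=LB,$$

$$K_0=\frac{8K}d,\qquad p=c_0\min\Big\{t_n,\frac{CM^{1-1/n}}{K_0}\Big\},\qquad\gamma=\frac{8p}{CL}.$$

Then $N/(8n)\le M\le N/(2n)$ and $L\le H/(2n)$. Since $C/K_0=\alpha/8$, it suffices to prove that $\mathfrak R\gtrsim pH$.

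**Construction.** Split the timesteps $2,\dots,mL+1$ into $m$ consecutive *windows* of length $L$. Each context has $B$ *cells* at each of these timesteps, and so $M$ cells in each window. A cell $c$ contains two junctions $(c,z)$, $z=\pm1$, and has an independent uniform hidden label $\kappa_c\in\{\pm1\}$. All moves stay in the episode's context.

- From $s_1$ or a junction, $o_0$ leads to a uniform junction of the next timestep. From timestep $mL+1$ it leads to the bad sink.
- From $s_1$, the options $o_\pm$ toss an *entry coin*. With probability $p$ they lead to $(c,\kappa_c)$ for a uniform cell $c$ of window 1. Otherwise they lead to the good sink.
- From $(c,z)$ in window $i<m$, the options $o_\pm$ lead to $(c',z\kappa_c\kappa_{c'})$ for a uniform cell $c'$ of window $i+1$.
- From $(c,z)$ in window $m$, option $o_b$ leads to the good sink if $bz\kappa_c\sigma_j=1$, and to the bad sink otherwise.

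At $s_1$, the behavior policy selects $o_+$ with probability $1/C$. At a junction, it selects each of $o_\pm$ with probability $\gamma$. Otherwise it selects $o_0$. Let $\mu_\sigma$ select $o_{\sigma_j}$ in window $m$ and $o_+$ elsewhere, and let $\Pi=\{\mu_\sigma:\sigma\in\{\pm1\}^d\}$.

**Admissibility.** The policy $\mu_\sigma$ visits only junctions of the form $(c,\kappa_c)$, each with probability $p/(dM)$. It always reaches the good sink, so it is optimal. It has $1+dmM\le\overline Z$ decision points. It makes $n$ decisions with probability $p\le t_n$, and one decision otherwise.

Coverage at $x_1$ is immediate. Consider a junction of context $j$ at timestep $h$ in window $i$. With probability at least $(1-4\gamma L)/(2d)\ge1/(4d)$, a behavior episode has context $j$, starts with $o_0$, and selects only $o_0$ in windows $i-1$ and $i$ before timestep $h$. It then arrives at the given junction with probability $1/(2B)$. Thus $\theta^\rho(x,o_\pm)\ge\gamma/(8dB)=p/(CdM)$, as required.

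**The graph of the data.** The *skeleton* of the dataset lists the contexts, entry coins, selected options, visited cells, and the signs $z$ reached by $o_0$. It is independent of $(\kappa,\sigma)$.

Let $j$ be the context of a fresh test episode of $\widehat\mu$. Form a graph on the cells of context $j$, a root $\mathsf r$ with label $\kappa_{\mathsf r}=1$, and a terminal $\mathsf t$ with label $\kappa_{\mathsf t}=\sigma_j$. A logged use of $o_\pm$ in this context gives an edge from $\mathsf r$ to window 1 (on entry), between consecutive windows, or from window $m$ to $\mathsf t$. Given the skeleton, the data depend on these labels only through their products along edges. Paths below may traverse edges in either direction.

By Markov's inequality, at most $K_0$ episodes have context $j$ with probability at least $7/8$. Condition on such a set of episodes, and let $\zeta=2\gamma(K_0/B+1)$.

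**Lemma 4.** *A given self-avoiding path $\mathsf t,c_1,\dots,c_\ell$ is present with probability at most $\zeta(\zeta/M)^{\ell-1}$. If $\mathsf r$ is appended to the path, the bound is multiplied by $K_0p/(CM)$.*

*Proof.* Orient the edges forward in time, and take a union bound over assignments of the edges to episodes. An episode produces at most one edge out of each window. It produces a given edge out of $\mathsf r$ with probability $p/(CM)$.

Condition on an episode's history up to the end of its previous assigned edge, if any, and let its next assigned edge leave cell $c$. Unless the previous edge ends at $c$, the episode visits $c$ with probability at most $1/B$, because every arrival is uniform among the cells of its timestep. From $c$, it produces the edge with probability $2\gamma/M$, or $2\gamma$ if the edge ends at $\mathsf t$.

At most one other edge of the path ends at $c$. Hence at most one choice of episode avoids the factor $1/B$. Summing over the assignments from the latest edge to the earliest, each edge out of a cell contributes at most $\zeta/M$, or $\zeta$ if it ends at $\mathsf t$. ∎

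Since $B\le K_0$, we have

$$\zeta\le\frac{32pK_0}{CM}\le32c_0M^{-1/n}.$$

Also $\zeta L\le128c_0$. This is clear if $L=1$. If $L>1$, then $B\ge K/d$, so $\zeta L\le256p/C\le128c_0$.

There are at most $M(2M)^{\ell-1}$ possible paths with $\ell$ cells, and a path to $\mathsf r$ has at least $m$ cells. Therefore

$$\mathbb P(\mathsf t\text{ is connected to }\mathsf r)\le\frac{K_0p}C\sum_{\ell\ge m}\zeta(2\zeta)^{\ell-1}\le\frac{K_0p}{C}(2\zeta)^m\le c_0.$$

Similarly, the set $\mathcal K$ of cells joined to $\mathsf t$ by a path that avoids $\mathsf r$ satisfies $\mathbb E|\mathcal K|\le2M\zeta$.

**The test episode.** Draw its possible destinations in advance: one uniform cell for each timestep, and one for each window. The probability that any of them lies in $\mathcal K$ is at most $2M\zeta(1/B+1/M)\le4\zeta L\le1/8$.

Thus, with unconditional probability at least $1/2$, the component of $\mathsf t$ contains neither $\mathsf r$ nor any of these destinations. This event is independent of the labels and of the test episode's entry coin.

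On this event, negate all labels in the component of $\mathsf t$, and keep all other randomness fixed. This preserves the prior, the data, $\widehat\mu$, and the junctions and options of the test episode. It exchanges the two sinks after $o_\pm$ in window $m$.

If the entry coin succeeds, the test episode can reach the good sink only through window $m$, whichever option it starts with. Hence it ends in the bad sink with probability at least $p\cdot\frac12\cdot\frac12$. This gives $\mathfrak R\ge pH_0/4$ and proves (3). Together, (2) and (3) give the lower bound in Theorem 1.

### 4.3 Value-Realizable Instances

Let $\overline Z=\infty$, so that $\alpha N=CH$. We modify the construction by taking

$$L=\lfloor H/(2n)\rfloor,\qquad p=c_0\min\{t_n,\alpha N^{1-1/n}/n\},\qquad\gamma=12p/(CL),$$

and letting $B\to\infty$. Now $z,\kappa_c\in\mathbb Z_3$, and a move between windows sends $z$ to $z-\kappa_c+\kappa_{c'}$. Call $(c,z)$ *aligned* if $z=\kappa_c$. In window $m$, option $o_b$ leads to the good sink, the bad sink, or a new junction $s_{j,b}$, with the following probabilities.

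| | aligned | not aligned |
|---|---|---|
| $b=\sigma_j$ | $(3/4,\ 1/4,\ 0)$ | $(0,\ 1/4,\ 3/4)$ |
| $b\ne\sigma_j$ | $(1/4,\ 3/4,\ 0)$ | $(1/4,\ 0,\ 3/4)$ |

At $s_{j,b}$, option $o_+$ leads to the good sink if $b=\sigma_j$, and every other case leads to the bad sink. The behavior policy always selects $o_0$ there.

In window $m$, both columns give $Q^*(x,o_b)=H_0(2+b\sigma_j)/4$. By backward induction, every junction in a cell has value $3H_0/4$. So $Q^*$ depends only on $\sigma$, and its greedy policy is $\mu_\sigma$. This policy visits only aligned junctions. Admissibility follows as before, with $3B$ junctions per timestep in place of $2B$.

With probability $1-o(1)$ as $B\to\infty$, no cell is shared by two episodes, including the test episode. We may therefore give each episode its own independent labels. After an arrival by $o_0$, alignment then has probability $1/3$, independently of everything observed before the outcome in window $m$. Both rows of the table average to $(1/4,1/4,1/2)$.

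Thus only episodes that enter and never select $o_0$ carry information on $\sigma_j$. Since $L\ge H/(4n)$, we have $2\gamma\le96c_0N^{-1/n}$. Flipping $\sigma_j$ therefore changes the law of the data in total variation by at most

$$\frac{Kp}{Cd}(2\gamma)^m\le c_0N^{m/n}\big(96c_0N^{-1/n}\big)^m\le c_0.$$

If its entry coin succeeds, the test episode either selects $o_0$ at timestep $mL+1$, or selects some $o_b$ in window $m$. Its history up to that choice reveals nothing more about $\sigma_j$. So, for large $B$, it fails to select $o_{\sigma_j}$ with probability at least $1/4$, and then $V^*-Q^*\ge H_0/2$ at that choice. The suboptimality is the expected sum of these gaps along the episode, and is hence at least $pH_0/8$. With (2), this proves the lower bound in Theorem 3.

## 5 PROOF OF THE UPPER BOUND

We assume three independent datasets of $K\ge2$ episodes each. This costs only a constant, since $\varepsilon_{\lfloor K/3\rfloor}\le4\varepsilon_K$ for $K\ge8$ and the claim is trivial for $K<8$. Let $\mathcal F_h$ be the history of all records of the current dataset that start before timestep $h$. We use the elementary bounds

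$$\mathbb E\frac1{1+\mathrm{Bin}(k-1,q)}\le\frac1{kq},\qquad\mathbb E\frac1{(1+\mathrm{Bin}(k-1,q))^2}\le\frac2{(kq)^2}.\tag{4}$$

### 5.1 The PESO Algorithm

The parameters are an integer $\Lambda\ge1$, a number $R>0$, $\eta=K/(CR)$ and $\tau=16C/K$. Fix $\mu\in\Pi$. A record at $x$ *matches* if its option is $\mu(x)$. Write $\rho_x=\rho(\mu(x)\mid x)$.

We assign weights to records in order of time. Unspecified weights are zero. The *flow* at $x\ne x_1$ is the total weight of the records that end at $x$.

1. **Frequent points.** Let $\mathcal X$ be the set of points with at least $\Lambda$ matching records in the first dataset.
2. **Capped flow.** On the second dataset, define a flow $q$ with $q(x_1)=1$. At $x\in\mathcal X$, each of the $\hat k_x$ matching records gets weight $\min\{\tau,q(x)/\hat k_x\}$. Let $\hat v_{\rm in}$ be the weighted sum of $u$ over the records.
3. **Smoothed flow.** On the third dataset, let $k_x$ count all records at $x$, and let $\lambda_x=k_x\rho_x$. Define a flow $f$ with $f(x_1)=\eta$, in which each matching record at $x$ gets weight
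$$w(x)=\ln\big(1+f(x)/\lambda_x\big).$$
A fraction $\xi(x)$ of this weight is *marked*. If $x\notin\mathcal X$, then $\xi(x)=1$. Otherwise $\xi(x)$ is the marked fraction of the weight arriving at $x$, or 0 if none arrives. Let $\hat v_{\rm out}=\eta^{-1}\sum\xi(x)w(x)u$, summed over the matching records.

PESO outputs the policy in $\Pi$ that maximizes $\hat v^\mu=\hat v_{\rm in}+\hat v_{\rm out}$.

For an episode of $\mu$, let $U_{\rm out}$ be the sum of $u$ from its first decision outside $\mathcal X$ onward. Given $\mathcal X$, put $v^\mu=V_1^\mu(s_1)/H$, $v_{\rm out}=\mathbb E_\mu U_{\rm out}$ and $v_{\rm in}=v^\mu-v_{\rm out}$. Write $v(x),v_{\rm in}(x),v_{\rm out}(x)$ for the same values started at $x$, all equal to zero at $\bot$. By the choice of $\widehat\mu$,

$$\frac{\text{SubOpt}(\widehat\mu)}H\le(v^{\mu^*}-\hat v^{\mu^*})+\max_{\mu\in\Pi}(\hat v_{\rm in}-v_{\rm in})+\max_{\mu\in\Pi}(\hat v_{\rm out}-v_{\rm out}).\tag{5}$$

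### 5.2 The Capped Flow

**Lemma 5.** *We have $\mathbb E\max_\mu(\hat v_{\rm in}-v_{\rm in})\le\sqrt{\tau d}$. For $\mu=\mu^*$,*

$$\mathbb E(v_{\rm in}-\hat v_{\rm in})\le\tau\overline Z(4/5)^\Lambda,\qquad\mathbb Ev_{\rm out}\le\Lambda C\overline Z/K.$$

*Proof.* Condition on the first dataset. For a function $g\ge0$ of a record, let $\hat S$ be its weighted sum over the records. Let $S$ be its sum along an episode of $\mu$ before the first decision outside $\mathcal X$. Let $\Gamma(x)=\ln\mathbb E_\mu[e^S\mid\text{start at }x]\ge0$. The weight leaving $x$ is at most $q(x)$, so

$$\hat S-\Gamma(x_1)\le\sum_{\text{records}}\text{weight}\cdot\big(g+\Gamma(x')-\Gamma(x)\big).$$

Given $\mathcal F_h$ and the options selected at timestep $h$, the weights at that timestep are fixed and the outcomes are independent. Each record of positive weight satisfies $\mathbb Ee^{g+\Gamma(x')-\Gamma(x)}=1$. As the weights are at most $\tau$, Jensen's inequality gives

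$$\mathbb Ee^{\hat S/\tau}\le(\mathbb E_\mu e^S)^{1/\tau}.\tag{6}$$

Take $g=su$ with $s>0$. By Hoeffding's lemma, $\mathbb Ee^{s(\hat v_{\rm in}-v_{\rm in})/\tau}\le e^{s^2/(8\tau)}$. The expected maximum over $\Pi$ is thus at most $\tau d/s+s/8$. Taking $s=\sqrt{8\tau d}$ proves the first claim.

Now let $\mu=\mu^*$, and put $\bar k_x=K\theta^\rho(x)\rho_x\ge16\theta^*(x)/\tau$. Applying (6) to $g=\mathbb I[x'=x]$ gives

$$\mathbb Ee^{q(x)/\tau}\le e^{2\theta^*(x)/\tau}\le e^{\bar k_x/8},$$

which also holds at $x_1$. Since $\hat k_x$ is binomial with mean $\bar k_x$, we have $\mathbb Ee^{-\hat k_x}\le e^{-5\bar k_x/8}$. By $y^+\le e^{y/2}$ and the Cauchy–Schwarz inequality,

$$\mathbb E\big(q(x)-\tau\hat k_x\big)^+\le\tau e^{-\bar k_x/4}.$$

The flow discarded at $x\in\mathcal X$ is $(q(x)-\tau\hat k_x)^+$, so telescoping gives

$$v_{\rm in}-\mathbb E\hat v_{\rm in}=\sum_{x\in\mathcal X}v_{\rm in}(x)\,\mathbb E\big(q(x)-\tau\hat k_x\big)^+.$$

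Only the at most $\overline Z$ points with $\theta^*(x)>0$ receive flow. Over the first dataset, Chernoff's bound gives $\mathbb P(x\in\mathcal X)\le(4/5)^\Lambda e^{\bar k_x/4}$. This proves the second claim.

Finally, (4) and Markov's inequality give $\mathbb P(x\notin\mathcal X)\le\Lambda/\bar k_x$. Hence $\mathbb Ev_{\rm out}\le\sum_{x:\theta^*(x)>0}\theta^*(x)\Lambda/\bar k_x\le\Lambda C\overline Z/K$. ∎

### 5.3 The Smoothed Flow

In this subsection we condition on the first dataset.

**Lemma 6.** *We have $\mathbb E\max_\mu(\hat v_{\rm out}-v_{\rm out})\le d/\eta=\alpha R$.*

*Proof.* Give a matching record at $x$ the payoff

$$Y=\xi(x)\big(u+v(x')\big)+\big(1-\xi(x)\big)v_{\rm out}(x')\in[0,1].$$

Its conditional mean is $\bar Y(x)=\xi(x)v(x)+(1-\xi(x))v_{\rm out}(x)$. Since $v_{\rm out}=v$ outside $\mathcal X$, telescoping gives

$$\eta(\hat v_{\rm out}-v_{\rm out})=\sum_x\Big[\sum_{\text{matching records at }x}w(x)Y-f(x)\bar Y(x)\Big].$$

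Given $\mathcal F_h$, the records that start at timestep $h$ are independent. By convexity, each record at $x$ satisfies

$$\mathbb E\,e^{w(x)Y\,\mathbb I[\text{match}]}\le1+\rho_x\bar Y(x)(e^{w(x)}-1)\le e^{f(x)\bar Y(x)/k_x}.$$

If $\rho_x=0$, no record matches and the final bound is trivial. Hence $\mathbb Ee^{\eta(\hat v_{\rm out}-v_{\rm out})}\le1$ for each $\mu$. Summing over $\Pi$ and applying Jensen's inequality completes the proof. ∎

From now on, $\mu=\mu^*$. Let $\phi(x)=\lambda_xw(x)/f(x)\in[0,1]$, with $\phi(x)=1$ if $f(x)=0$. Let $\widetilde{\mathbb P}$ be the law under which episode 1, the *spine*, follows $\mu^*$ and the other episodes follow $\rho$.

The next lemma says that the flow is importance sampling averaged over all ways of stitching the records into episodes. A related averaging appears in [3].

**Lemma 7.** *Let $x=(h,s)$, and let $g\ge0$ depend only on the multiset $\mathcal R_h$ of records that start before $h$. Let $\Phi_h$ be the product of $\phi$ over the spine's decisions before $h$. Then*

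$$\mathbb E[f(x)g]=\eta\,\widetilde{\mathbb E}\big[\mathbb I[\text{the spine decides at }x]\,\Phi_h\,g\big].$$

*For $\xi(x)f(x)$, the identity holds with the further requirement that the spine has left $\mathcal X$ at or before $x$. For the linear flow $F$, defined by $F(x_1)=\eta$ and the weights $F(x)/\lambda_x$, it holds with $\Phi_h=1$.*

*Proof.* Give each episode a private weight. It starts at $\eta/K$ and is multiplied by $\phi(x)\mathbb I[\text{match}]/\rho_x$ at each decision. We claim that, given $\mathcal R_h$, the records of $\mathcal R_h$ that end at any given point have expected total private weight equal to their total flow weight.

We use induction on $h$, starting from the total weight $\eta$ at $x_1$. Given $\mathcal F_h$, the records at a point $x$ of timestep $h$ are $k_x$ independent draws from one law. So their multiset is independent of $\mathcal F_h$ given $\mathcal R_h$, which preserves the claim for older records. Moreover, given the multiset, they are dealt uniformly to the episodes at $x$. Each new matching record thus has expected private weight $\frac{f(x)}{k_x}\cdot\frac{\phi(x)}{\rho_x}=w(x)$. This proves the claim.

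By symmetry, $\mathbb E[f(x)g]$ is $K$ times the contribution of episode 1. Its factors $\mathbb I[\text{match}]/\rho_x$ multiply to the density of $\widetilde{\mathbb P}$ on $\mathcal F_h$, which gives the identity. For the marked flow, repeat the induction counting only episodes that have left $\mathcal X$. For the linear flow, take $\phi=1$. ∎

**Lemma 8.** *Let $n\ge2$, $m=n-1$, $R>2n$, and $y_*=\frac m2\big((R/2n)^{1/m}-1\big)$. Then*

$$v_{\rm out}-\mathbb E\hat v_{\rm out}\le\mathbb P_{\mu^*}(J>n)+\frac{4n}Rv_{\rm out}+\frac{4\alpha N}{y_*}.$$

*Proof.* Let $x_1,\dots,x_J$ be the spine's decision points. Put $\lambda_i=\lambda_{x_i}$, $W_i=F(x_i)/\lambda_i$ and $W=\sum_iW_i$.

Apply Lemma 7 with $g=\phi(x)$, multiply by the mean of $u$ at $x$, and sum over $x$. This shows that $\mathbb E\hat v_{\rm out}$ is the expectation of the spine's $U_{\rm out}$ with its $i$th reward multiplied by $\prod_{l\le i}\phi(x_l)$. Since $\phi(x)\ge1-f(x)/\lambda_x$ and $f\le F$,

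$$v_{\rm out}-\mathbb E\hat v_{\rm out}\le\widetilde{\mathbb E}\big[U_{\rm out}\min\{1,W\}\big].\tag{7}$$

Fix a spine with $J\le n$, and write $\mathbb E'$ for expectation over the other episodes. Split $F=F^0+F^1$, where $F^0$ obeys the same recursion as $F$, with the same counts, except that the spine's records get weight zero.

*Step 1: flow that avoids the spine.* Let $F'$ and $k'_x$ be the linear flow and the counts of the other $K-1$ episodes alone, with initial flow $\eta(K-1)/K$. By induction on time, $F^0(x)/k_x\le F'(x)/k'_x$, with $0/0=0$. Apply Lemma 7 to these episodes with $g=1/\max\{1,k'_x\}$. By (4),

$$\mathbb E'\frac{F^0(x_i)}{\lambda_i}\le\frac{\eta\,\theta^*(x_i)}{K\theta^\rho(x_i)\rho_{x_i}}\le\frac1R.\tag{8}$$

*Step 2: flow that uses the spine.* The $F^1$-weight of the spine's $i$th record is $W_i$. That of any other matching record at $x$ is $F^1(x)/\lambda_x$. So the other records leaving $x$ carry at most $F^1(x)$ in conditional expectation.

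Let $T_h$ be the total $F^1$-weight of the records that start before $h$ and end at $h$ or later, plus the sum of $W_i$ over the spine's decisions before $h$. Then $T_1=0$ and $T_{H+1}\ge W$. If the spine makes no decision at $h$, then $\mathbb E'[T_{h+1}\mid\mathcal F_h]\le T_h$. If it makes its $i$th decision at $h$, then $F^1(x_i)\le T_h$, and so

$$\mathbb E'[T_{h+1}\mid\mathcal F_h]\le T_h+2W_i\le\Big(1+\frac2{\lambda_i}\Big)T_h+\frac{2F^0(x_i)}{\lambda_i}.$$

The factor $1+2/\lambda_i$ is $\mathcal F_h$-measurable, and it can be omitted for $i=1$. Dividing by the running product of these factors and using (8), we obtain

$$\mathbb E'\Big[W\Big/\prod_{i=2}^J(1+2/\lambda_i)\Big]\le\frac{2n}R.$$

Let $X=\sum_{i=2}^J1/\lambda_i$. By the AM–GM inequality, the product is at most $(1+2X/m)^m$. Hence, for every $y>0$,

$$\mathbb E'\min\{1,W\}\le\mathbb P'(X>y)+\frac{2n}R\Big(1+\frac{2y}m\Big)^m.\tag{9}$$

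*Step 3: the choice of $y$.* Define

$$\bar X=\sum_{i=2}^J\frac1{\rho_{x_i}\max\{1,K\theta^\rho(x_i)\}}.$$

Each $k_{x_i}$ has the law of $1+\mathrm{Bin}(K-1,\theta^\rho(x_i))$. By (4) and Minkowski's inequality, $\mathbb P'(X>y)\le2\bar X^2/y^2$. We claim that

$$\mathbb E'\min\{1,W\}\le\frac{4n}R+\frac{4\bar X}{y_*}.\tag{10}$$

This is trivial if $\bar X>y_*$, and follows from (8) if $J=1$. Otherwise let $s=\sqrt{\bar X/y_*}\in(0,1]$.

If $m\ge2$, convexity in $s$ gives $(1+2sy_*/m)^{m/2}\le1+s\sqrt{R/2n}$. At $y=sy_*$, the right side of (9) is then at most $2s^2+4n/R+2s^2$, which is (10).

If $m=1$, then $W=W_1+(F^0(x_2)+W_1)/\lambda_2$ with $W_1\le1/R$. So $\mathbb E'W\le(2+\sqrt2\bar X)/R$, and (10) follows from $y_*\le R/8$.

*Step 4: averaging over the spine.* By concentrability and $\sum_x\theta^\rho(x)\le H$,

$$\widetilde{\mathbb E}\bar X\le C\sum_{x:\theta^*(x)>0}\min\Big\{\theta^\rho(x),\frac1K\Big\}\le\alpha N.$$

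In (7), we use (10) when $J\le n$ and the bound 1 when $J>n$. This proves the lemma. ∎

### 5.4 Proofs of the Main Results

*Upper bound in Theorems 1 and 3.* We may assume that $\varepsilon_K<1$. Let $n\ge2$ be the largest index with $t_n>\varepsilon_K$, let $m=n-1$, and put

$$G=\max_{2\le i\le n}N^{1-1/i}/i.$$

Then $\mathbb P_{\mu^*}(J>n)\le\varepsilon_K$ and $\alpha G\le\varepsilon_K$.

We have $N\ge n^3$. Otherwise $\overline Z\ge Z^3d$ would force $N=KH/d$, and $N^{1/n}<n^{3/n}\le3$ would give $\alpha G\ge CH/(3n)>1$. In particular, $N\ge8$ and $G\ge1$.

Set $R=8G+\alpha^{-1/2}$. If $\overline Z\le KH$, take $\Lambda=\lceil5\ln N\rceil$. If $\overline Z>KH$, take $\mathcal X=\emptyset$ instead, so that $v_{\rm in}=\hat v_{\rm in}=0$ and $\alpha N=CH\ge1$. By Lemma 5, in both cases $\mu^*$ satisfies

$$\mathbb E(v_{\rm in}-\hat v_{\rm in})\le16\alpha,\qquad\mathbb Ev_{\rm out}\le\min\{1,\,6\alpha N\ln N\}.$$

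Next we show that $R>2n$ and $y_*\ge N/(60G)$.

- If $N^{1/n}\ge4$, then $R/2n\ge4N^{m/n}/n^2\ge(N^{1/n}/2)^m$. Hence $y_*\ge mN^{1/n}/8\ge N/(16G)$.
- If $N^{1/n}<4$, then $i=\lceil\log_4N\rceil$ lies in $[2,n]$, so $N/G\le4i\le5\ln N$. Hence $R/2n\ge4N^{2/3}/(5\ln N)\ge N^{1/6}$, and $y_*\ge\frac12\ln(R/2n)\ge N/(60G)$.

Substituting Lemmas 5, 6 and 8 into (5) gives

$$\frac{\mathbb E\,\text{SubOpt}(\widehat\mu)}H\le4\sqrt\alpha+\alpha R+16\alpha+\varepsilon_K+240\,\alpha G+\frac{4n}R\,\mathbb Ev_{\rm out}.$$

If $n\le3$, the last term is at most $12\sqrt\alpha$. If $n\ge4$, then $G\ge N^{3/4}/4$, so $nN\ln N\le N^{4/3}\ln N\lesssim G^2$, and the last term is $\lesssim\alpha G$. Every term is therefore $\lesssim\varepsilon_K$. Together with Section 4, this proves Theorems 1 and 3. ∎

*Proof of Corollary 2.* Part (a) is trivial for $K<d$. Otherwise $N\ge1$, so the maximum in (1) is $\asymp_Z\min\{1,\alpha N^{1-1/Z}\}$.

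For (b), Markov's inequality gives $\mathbb P_{\mu^*}(J\ge n)\le Z_0/n$, which yields the upper bound. For this profile, the instances of Section 4 have $\mathbb EJ=2$ or $\mathbb EJ\le1+pn\le1+c_0Z_0\le Z_0$, which yields the lower bound. If $K\ge C\overline Z$, then $N=\overline Z/d$ and $\alpha N\le1$, so the maximum in (1) equals $\alpha N/\min_{2\le n\le Z}nN^{1/n}$. Finally, $nN^{1/n}\ge\ln N$ for all $n$, and $n=\lceil\ln N\rceil$ attains this up to a constant. ∎
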